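\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact sync rate from random phases under a dominant global cue:
theory and phase response function design for averaged pulse-coupled
oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how long $N$ identical, weakly pulse-coupled
oscillators take to lock to a global cue when their phases start
anywhere on the circle. We use the averaged phase model on an undirected
graph, with regular, nondegenerate, odd advance-delay phase response
functions. Every node receives the cue, with a strength above $\kappa$
times the product of the local coupling strength and the maximal degree.
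The constant $\kappa$ is explicit, is independent of the network, and
equals $2$ for sinusoidal responses. We prove that from uniformly random
phases, or from any phases after a polynomially small random jitter, the
network reaches any fixed accuracy in time $O(\ln N)$ with high
probability. For uniform phases and bounded degrees and strengths, we
find the synchronization time exactly to leading order. On such data,
the rate theorem of Wang, N\'u\~nez and Doyle needs a cue strength that
grows linearly with $N$. The exact rate shows that steepening the
response at $0$ cannot shorten the leading-order time, whereas
steepening it at $\pi$ can.
\end{abstract}

\section{Introduction}
Pulse-coupled oscillators (PCOs) adjust their phases when they hear each
other fire. They are a standard model of biological rhythms
\cite{MS}, and they provide a simple way to align the clocks of a
wireless network \cite{HS}. Radios spend energy until the clocks agree,
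and the clocks usually start at unrelated phases. A designer therefore
needs to know the time to synchronization from the whole circle, and how
it grows with the number $N$ of nodes.

Wang, N\'u\~nez and Doyle \cite{WND} bounded the synchronization rate of
weakly coupled PCOs driven by a global cue, and Wang and Doyle \cite{WD}
treated the sinusoidal case. Beyond a half circle, both results require
all nodes to hear the cue and all phase errors to lie in an interval
$[-\varepsilon,\varepsilon]$ with $\varepsilon<\pi$. For random phases,
$\pi-\varepsilon$ is of order $1/N$. The cue strength $g_{\min}$ must
then be at least of order $Nld$, where $l$ is the local coupling
strength and $d$ the maximal degree, and the guaranteed rate is at most
of order $g_{\min}/N$ (Remark~\ref{r:compare}).

Other work has mainly addressed whether synchronization occurs. For
unaveraged PCOs, it is known from a half circle under minimal
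connectivity \cite{PC}. With responses that jump at $\pi$, it is known
globally under a strong pacemaker \cite{NWTD} and on chains and directed
trees \cite{GW}. For phase models, almost global synchronization holds
on connected graphs if the coupling function is adapted to $N$
\cite{SS,MT}, and on dense graphs for sinusoidal coupling \cite{LZ}.
These almost global results show that unwanted equilibria are unstable.
That does not bound the time spent near them, which for gradient descent
can be exponential in the dimension even from random initial points
\cite{Du}. Quantitative results from generic phases exist for
all-to-all coupling \cite{MP}, and a time scale $\ln N$ has been
reported for the winding number on rings \cite{GDFZ}. We know of no
logarithmic time bound for the model of \cite{WND} on general graphs.

This paper gives such a bound and identifies the exact rate. All results
concern the averaged model with identical frequencies, under a condition
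$g_{\min}>\kappa ld$ in which $\kappa$ is independent of the network.
Theorem~\ref{t:log} bounds the synchronization time from random or
jittered phases by $O(g_{\min}^{-1}\ln N)$ on every undirected graph.
For uniform phases and bounded degrees and strengths,
Theorem~\ref{t:exact} computes this time up to a factor $1+o(1)$ from
the unstable eigenvalues of the equilibria in $\{0,\pi\}^N$.
Theorem~\ref{t:design} turns the formula into a design rule.

The main step is to show that a node which is still far from the cue has
a conditional phase density comparable to the uniform one, with
constants independent of time and of $N$. Several ingredients are
classical. Prescribing expanding coordinates at the final time and
contracting ones at the initial time is Shilnikov's device \cite{Sh},
and diagonal dominance is a standard source of dichotomies \cite{Co}.
Obtaining escape rates from bounded distortion goes back to
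\cite{BR,PY}. Estimates that are uniform in the system size are known
for coupled expanding maps \cite{BS,BF,ETT}. In our problem each node
changes from expanding to contracting at its own time, and we use these
times as coordinates.

\section{Problem Formulation and Model Transformations}
Let $\xi_i\in\TT=\mathbb{R}/2\pi\mathbb{Z}$ be the phase of node $i$
relative to the global cue, and let $|\xi_i|$ be its distance from $0$.
With time measured in periods of the cue, the averaged model of
\cite{WND} for identical frequencies is
\begin{equation}\label{e:model}
\dot\xi_i=-g_iQ_g(\xi_i)+l\sum_{j}a_{ij}Q_l(\xi_j-\xi_i),
\qquad i=1,\dots,N,
\end{equation}
where $l\ge0$ and $0<g_{\min}\le g_i\le g_{\max}$. We study the time to
reach accuracy $\delta$,
\[
t_\delta=\inf\{t\ge0:\ \max_i|\xi_i(u)|\le\delta\ \text{for all }u\ge t\}.
\]

\begin{assumption}\label{a:graph}
We have $a_{ij}=a_{ji}\in\{0,1\}$ and $a_{ii}=0$, and each node has at
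most $d$ neighbors. The graph need not be connected.
\end{assumption}

\begin{assumption}\label{a:Q}
The phase response functions $Q_g,Q_l$ are continuous, odd,
$2\pi$-periodic and positive on $(0,\pi)$. The derivative $Q_l'$ is
Lipschitz. For some $b\in(0,\pi)$, $Q_g$ has a Lipschitz derivative on
each of the arcs
\[
I_0=[-b,b],\qquad I_\pi=[b,2\pi-b].
\]
The slopes $\lambda_0=Q_g'(0)$ and $\lambda_\pi=-Q_g'(\pi)$ are positive.
\end{assumption}

Derivatives at $\pm b$ are taken within the arc under consideration.
Fix an even, positive, continuous weight $w$ on $\TT$, with a Lipschitz
derivative on each arc, such that
\[
\varphi=Q_g'+\frac{w'}{w}Q_g\quad\text{is positive on $I_0$ and
negative on $I_\pi$.}
\]
Such a weight always exists: $w(x)=\exp(-k|\cos x-\cos b|)$ works for
large $k$. Define
\begin{gather*}
U(x,x')=\frac{w'(x)}{w(x)}Q_l(x'-x)-Q_l'(x'-x),\qquad
V(x,x')=\frac{w(x')}{w(x)}Q_l'(x'-x),\\
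\sigma_g=\inf_{0<x\le b}\frac{Q_g(x)}{x},\qquad
\sigma_l=\max\Big\{0,\sup_{0<x\le2b}\frac{-Q_l(x)}{x}\Big\},
\end{gather*}
and
\begin{equation}\label{e:kappa}
\kappa=\max\left\{\frac{\|Q_l\|_\infty}{Q_g(b)},\
\frac{2\sigma_l}{\sigma_g},\
\sup_{x,x'}\frac{|U(x,x')|+|V(x,x')|}{|\varphi(x)|}\right\}.
\end{equation}

\begin{assumption}\label{a:cue}
The global cue is dominant: $\kappa ld\le\mu g_{\min}$ for some
$\mu\in(0,1)$.
\end{assumption}

\begin{assumption}\label{a:init}
The initial state has a positive density $\rho_0$ on $\TT^N$, and
$\ln\rho_0$ is $L$-Lipschitz in each coordinate.
\end{assumption}

\begin{remark}\label{r:jitter}
Independent uniform phases have $L=0$. Assumption~\ref{a:init} also
holds if an arbitrary configuration is perturbed by independent jitters
with density proportional to $e^{L\cos x}$. For large $L$ these have
size of order $L^{-1/2}$.
\end{remark}

The next lemma evaluates $\kappa$ for the responses used in
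\cite{WND,WD}.

\begin{lemma}\label{l:kappa}
Let Assumption~\ref{a:Q} hold.
\begin{itemize}
\item[(a)] If $Q_g=Q_l=\sin$ and $b=\pi/2$, one can take $\kappa=2$.
\item[(b)] If $Q_g$ is concave on $[0,\pi]$ and maximal at $b$, one can
take $\kappa\le6\pi\|Q_l'\|_\infty/\|Q_g\|_\infty$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Take $w=1/(1+|\cos x|)$, so that $\varphi=1$ on $I_0$ and
$\varphi=-1$ on $I_\pi$. The first two terms of \eqref{e:kappa} are $1$
and $0$. Put $p=|\cos x|$, $q=|\cos x'|$ and $c=|\cos(x'-x)|$. Then
$U=-(\cos(x'-x)\pm\cos x')/(1+p)$, with the upper sign for $x\in I_0$.
Hence
\[
2-|U|-|V|\ge2-\frac{c+q}{1+p}-c\,\frac{1+p}{1+q}
=\frac{(1-c)\left[1+q+(1+p)^2\right]-(p-q)^2}{(1+p)(1+q)}.
\]
This is nonnegative because
$(p-q)^2\le\min_\pm|e^{\mathrm ix}\pm e^{\mathrm ix'}|^2=2(1-c)$. At
$x=x'$ we have $|U|+|V|=2$.

(b) Let $a=Q_g(b)$. Take $w'/w=Q_g/(2\pi a)$ on $I_0$ and
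$w'/w=-Q_g/(2\pi a)$ on $I_\pi$. On each arc the two terms of $\varphi$
have the required sign. Concavity gives $|Q_g'|\ge(a-|Q_g|)/\pi$, so
\[
|\varphi|\ge\frac{a-|Q_g|}{\pi}+\frac{Q_g^2}{2\pi a}\ge\frac a{2\pi}.
\]
Since $\max w/\min w\le e^{1/2}$ and
$\|Q_l\|_\infty\le\frac\pi2\|Q_l'\|_\infty$, we get
$|U|+|V|\le(\frac54+e^{1/2})\|Q_l'\|_\infty\le3\|Q_l'\|_\infty$. The
other two terms of \eqref{e:kappa} also obey the claimed bound, because
$\sigma_g\ge a/\pi$ and $\sigma_l\le\|Q_l'\|_\infty$.
\end{IEEEproof}

We now pass to arc length in the metric $w\,dx$. Let
$y_i=\int_0^{\xi_i}w$ on $I_0$ and $y_i=\int_\pi^{\xi_i}w$ on $I_\pi$.
The arc $I_\pi$ becomes an interval $[-r,r]$, and \eqref{e:model}
becomes
\begin{equation}\label{e:y}
\dot y_i=-g_iw(\xi_i)Q_g(\xi_i)+l\sum_ja_{ij}w(\xi_i)Q_l(\xi_j-\xi_i).
\end{equation}
The Jacobian of \eqref{e:y} with respect to $y$ is $J=\diag\{c_i\}+W$,
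where
\[
c_i=-g_i\varphi(\xi_i),\qquad W_{ii}=l\sum_ja_{ij}U(\xi_i,\xi_j),\qquad
W_{ji}=la_{ij}V(\xi_i,\xi_j)\quad(j\ne i).
\]
Assumption~\ref{a:cue} gives the column bound
\begin{equation}\label{e:col}
\sum_j|W_{ji}|\le\mu|c_i|.
\end{equation}
Finally, put
\[
\varphi_0=\min|\varphi|,\qquad
\alpha=\tfrac12(1-\mu)\varphi_0g_{\min},\qquad
\nu=(1-\mu)\sigma_gg_{\min},\qquad t_0=\alpha^{-1}\ln(1+L).
\]

\section{Synchronization of Pulse-Coupled Oscillators}\label{s:sync}
Assumptions~\ref{a:graph}--\ref{a:init} are in force in this section and
the next. In this section, constants depend only on $Q_g,Q_l,b,w,\mu$.
The letter $C$ denotes such a constant and may change from line to line.

Since $ld\|Q_l\|_\infty\le\mu g_{\min}Q_g(b)$, there is a constant
$0<\epsilon_1<\min\{b,\pi-b\}$ such that
\begin{equation}\label{e:cross}
\frac{d}{dt}|\xi_i|\le-\tfrac12(1-\mu)g_{\min}Q_g(b)
\quad\text{whenever}\quad\big||\xi_i|-b\big|\le\epsilon_1 .
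\end{equation}
Thus a node enters $I_0$ transversally and never leaves it. Define
\[
\tau_i=\inf\{t\ge0:\xi_i(t)\in I_0\},\qquad\tau=\max_i\tau_i,\qquad
S(t)=\{i:\tau_i>t\}.
\]

\subsection{When all $\xi_i$ are within $I_0$}
Here we factor the vector field as in \cite{WND}. Represent the phases
in $[-b,b]$ and write $Q(x)=(Q(x)/x)\,x$ in every term of
\eqref{e:model}. This gives $\dot\xi=-H(t)\xi$, where $H$ is symmetric,
$H_{jk}=0$ for distinct nonadjacent $j,k$, and
\begin{equation}\label{e:H}
H_{jj}-\sum_{k\ne j}|H_{jk}|\ge\sigma_gg_j-2ld\sigma_l\ge\nu,\qquad
\sum_{k\ne j}|H_{jk}|\le ld\|Q_l'\|_\infty .
\end{equation}
So $\max_i|\xi_i(t)|\le be^{-\nu(t-\tau)}$ for $t\ge\tau$, and
\begin{equation}\label{e:final}
\tau\le t_\delta\le\tau+\nu^{-1}\ln(b/\delta),\qquad0<\delta\le b.
\end{equation}

\subsection{When the $\xi_i$ are spread over the whole circle}

\begin{theorem}\label{t:log}
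Under Assumptions~\ref{a:graph}--\ref{a:init}, the network
\eqref{e:model} synchronizes to the global cue almost surely. For
$0<\delta\le b$ and $0<p<1$, with probability at least $1-p$,
\[
t_\delta\le\frac{C}{g_{\min}}\ln\frac{2bN(1+L)}{p\,\delta},
\]
where $C$ depends only on $Q_g,Q_l,b,w,\mu$.
\end{theorem}

By Remark~\ref{r:jitter}, a jitter of size $N^{-k}$, for any fixed $k$,
is enough to give the time $O(g_{\min}^{-1}\ln N)$ from every initial
configuration. The proof uses three lemmas, of which the first two are
linear.

Fix $t>0$ and times $s_i\in[0,t]$. Call a bounded measurable matrix
function $J(u)=\diag\{c_i(u)\}+W(u)$ on $[0,t]$ \emph{admissible} if
\eqref{e:col} holds and
\[
c_i(u)\ge\varphi_0g_i\ \text{ for }u<s_i,\qquad
c_i(u)\le-\varphi_0g_i\ \text{ for }u>s_i .
\]
For fixed times $s_i$, averages and principal submatrices of admissible
functions are admissible.

\begin{lemma}\label{l:bvp}
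Let $\dot v=Jv+h$ on $[0,t]$ with $J$ admissible. Let
$\omega(u)=e^{\gamma(t-u)}$ with $|\gamma|\le\alpha$, and put
$C_0=8/(1-\mu)$. Then
\[
\sum_i\sup_u\omega|v_i|+\int_0^t\omega\sum_i|c_i||v_i|\,du
\le C_0\Big(\sum_i\omega(s_i)|v_i(s_i)|+\int_0^t\omega\|h\|_1du\Big).
\]
\end{lemma}
\begin{IEEEproof}
Put $z_i=\omega|v_i|$ and $f_i=\omega|(Wv+h)_i|$. Let $Y_1$ be the
integral on the left and $Y_2$ the bracket on the right. As $u$ moves
away from $s_i$, in either direction, $z_i$ grows at a rate of at most
\[
-(|c_i|-\alpha)z_i+f_i\le-\tfrac{1+\mu}2|c_i|z_i+f_i .
\]
Integrating on both sides of $s_i$ gives
\[
\tfrac{1+\mu}2\int_0^t|c_i|z_i\le2z_i(s_i)+\int_0^tf_i,\qquad
\sup z_i\le z_i(s_i)+\int_0^tf_i .
\]
By \eqref{e:col}, $\sum_i\int f_i\le\mu Y_1+\int\omega\|h\|_1$. Summing
the first inequality gives $Y_1\le4Y_2/(1-\mu)$. Summing the second
gives $\sum_i\sup z_i\le Y_2+\mu Y_1\le4Y_2/(1-\mu)$.
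\end{IEEEproof}

Let $\Phi$ solve $\dot\Phi=J\Phi$, $\Phi(0)=I$. Let $M[J]$ be the matrix
whose $i$th row is the $i$th row of $\Phi(s_i)$.

\begin{lemma}\label{l:det}
If $J,\tilde J$ are admissible for the same times $s_i$, then $M[J]$ and
$M[\tilde J]$ are invertible, and
\[
\big|\ln|\det M[J]|-\ln|\det M[\tilde J]|\big|
\le C_0\int_0^t\sum_{j,k}|J_{jk}-\tilde J_{jk}|\,du .
\]
\end{lemma}
\begin{IEEEproof}
If $Mx=0$, Lemma~\ref{l:bvp} applied to $v=\Phi x$ gives $x=0$. Let
$E(u)=\diag\{\mathbf 1_{s_i>u}\}$ and
\[
\Pi(u)=\Phi(u)M^{-1}E(u)M\Phi(u)^{-1}.
\]
Fix $u\in(0,t)$ different from all $s_i$, and a vector $x$. Let $\chi$
rise linearly from $0$ to $1$ on a short interval $[u,u+\epsilon]$ that
contains no $s_i$, and be constant on either side. The function
$v=\Phi(\cdot)\big(\chi(\cdot)x-M^{-1}E(u)Mx\big)$ satisfies
\[
\dot v=Jv+\dot\chi\Phi x,\qquad v_i(s_i)=0,\qquad
v(u)=-\Pi(u)\Phi(u)x .
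\]
Apply Lemma~\ref{l:bvp} with $\gamma=0$ and let $\epsilon\to0$. We get
$\|\Pi(u)\Phi(u)x\|_1\le C_0\|\Phi(u)x\|_1$, so all entries of $\Pi(u)$
have modulus at most $C_0$.

This bound holds for each of the admissible functions
$J+\theta(\tilde J-J)$, $0\le\theta\le1$. Along this family, variation
of constants gives
$\partial_\theta M=\int_0^tEM\Phi^{-1}(\tilde J-J)\Phi\,du$. Therefore
\[
\partial_\theta\ln|\det M|
=\int_0^t\operatorname{tr}\big(\Pi\,(\tilde J-J)\big)\,du,
\]
and integration in $\theta$ finishes the proof.
\end{IEEEproof}

We return to \eqref{e:model}. For a horizon $t>0$, put
$s_i=\min\{\tau_i,t\}$ and call $(s_i,\xi_i(s_i))$ the \emph{record} of
node $i$. It lies on the simple closed curve
\[
\Gamma_t=(\{0\}\times I_0)\cup([0,t]\times\{-b,b\})\cup
(\{t\}\times I_\pi),
\]
which has a bottom edge, two vertical edges and a top edge. The
Jacobian $J$ along the solution is admissible for these times. Call two
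solutions \emph{matched} if they have the same times $s_j$, and the same
record for every $j$ with $s_j<t$.

\begin{lemma}\label{l:rec}
For every $t>0$ the following hold.
\begin{itemize}
\item[(a)] The map from $\xi(0)$ to the $N$ records is a homeomorphism
of $\TT^N$ onto $\Gamma_t^N$.
\item[(b)] If two matched solutions differ in $n$ records, their values
of $\ln|\det M[J]|$ differ by at most $Cn$.
\item[(c)] Let $t\ge t_0$ and let $A$ be a nonempty set of nodes. Given
that $A\subseteq S(t)$, and given the records of all nodes outside $A$,
the vector $y_A(t)$ has a density on $(-r,r)^A$ between $D^{-|A|}$ and
$D^{|A|}$. Here $D\ge1$ is a constant.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Consider matched solutions $y,\tilde y$ that differ in $n$ records. At
each time they lie in the same product of arcs, which is a box in the
$y$ coordinates. Their difference $v$ is continuous, because a node that
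changes arc does so at the same time and place in both. It solves
$\dot v=\bar Jv$, where $\bar J$ is the average of the Jacobian over the
segment joining the two states. This average is admissible.
Lemma~\ref{l:bvp} with $\gamma=\alpha$ gives
\begin{equation}\label{e:match}
e^{\alpha t}\|v(0)\|_1+\sum_j\sup_u|v_j|+\int_0^t\sum_jg_j|v_j|\,du\le Cn .
\end{equation}

(a) The record map is continuous by \eqref{e:cross}, and injective by
\eqref{e:match} with $n=0$. Its image is compact, and it is open by
invariance of domain. Since $\Gamma_t^N$ is connected, the map is onto.

(b) The functions $\varphi,U,V$ are Lipschitz on arcs and products of
arcs, and $ld\le g_{\min}/\kappa$. So the Jacobians along the two
solutions satisfy $\sum_{j,k}|J_{jk}-\tilde J_{jk}|\le C\sum_jg_j|v_j|$.
Now use Lemma~\ref{l:det} and \eqref{e:match}.

(c) In arc length the vector field is Lipschitz. It is $C^1$ away from
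the hypersurfaces $\xi_i=\pm b$, which each trajectory meets at most $N$
times. Dominated convergence in the linear equation for difference
quotients shows that the flow is $C^1$, with derivative $\Phi$.

Almost surely no record is a corner of $\Gamma_t$, since that requires
$\xi_i(0)=\pm b$ or $\xi_i(t)=\pm b$. Use $y$ as the coordinate on the
bottom and top edges, and time on the vertical edges. By the implicit
function theorem, the record map is $C^1$ on the preimage of each
product of open edges. Its derivative with respect to $y(0)$ is $M[J]$,
with row $j$ divided by $-\dot y_j(s_j)$ whenever $0<s_j<t$. By (a), the
records have on that entire product the density
\begin{equation}\label{e:density}
\rho=\frac{\rho_0(\xi(0))}{\prod_jw(\xi_j(0))}\cdot
\prod_{j:\,0<s_j<t}|\dot y_j(s_j)|\cdot\frac1{|\det M[J]|}.
\end{equation}

Move one record along the top edge and keep all others fixed. The two
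solutions are matched, with $n=1$. By \eqref{e:match}, the logarithm of
the first factor in \eqref{e:density} changes by at most
$C(1+L)e^{-\alpha t}\le C$. By \eqref{e:cross} and \eqref{e:match}, the
logarithm of the second changes by at most
\[
\frac{Cl}{g_{\min}}\sum_{j,k}a_{jk}\sup_u|v_k|
\le\frac{Cld}{g_{\min}}\sum_k\sup_u|v_k|\le C .
\]
The third factor is covered by (b). Moving the records in $A$ one at a
time therefore changes $\rho$ by a factor of at most $e^{C|A|}$.
Normalizing over $(-r,r)^A$ proves the claim.
\end{IEEEproof}

If $L=0$, part (c) also holds at $t=0$ by independence, with the initial
phases as records.

\begin{IEEEproof}[Proof of Theorem~\ref{t:log}]
By \eqref{e:cross}, a node with $b<|\xi_i(t)|\le b+\epsilon_1$ enters
$I_0$ within a time $t_1=C/g_{\min}$. Let $t\ge t_0$. Given $i\in S(t)$
and all other records, Lemma~\ref{l:rec}(c) shows that node $i$ is in
this position with probability at least a constant $q\in(0,\frac12]$.
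Applying this to each node of a set $A$ in turn gives
\[
\PP(A\subseteq S(t+t_1))\le(1-q)^{|A|}\,\PP(A\subseteq S(t)).
\]
With $\hat\alpha=-t_1^{-1}\ln(1-q)$, iteration yields
\begin{equation}\label{e:joint}
\PP(A\subseteq S(t_0+t))\le\big(2e^{-\hat\alpha t}\big)^{|A|},
\qquad t\ge0 .
\end{equation}
In particular, $\PP(\tau>t_0+t)\le2Ne^{-\hat\alpha t}$. The theorem
follows from \eqref{e:final}, since $\alpha$, $\hat\alpha$ and $\nu$ are
constant multiples of $g_{\min}$.
\end{IEEEproof}

\begin{remark}\label{r:compare}
For initial states in $[-\varepsilon,\varepsilon]^N$ with
$\pi/2\le\varepsilon<\pi$, Theorems 2 and 3 of \cite{WND} give the rate
$\sigma_3g_{\min}-\sigma_4l\lambda_{\max}$ and require it to be
positive. Here $\sigma_3=\min_{|x|\le\varepsilon}Q_g(x)/x$,
$\sigma_4=\max_{|x|\le2\varepsilon}(-Q_l(x)/x)$, and the largest
Laplacian eigenvalue $\lambda_{\max}$ is at least the maximal degree.
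For uniform phases, $\pi-\varepsilon$ and $\sigma_3$ are of order $1/N$,
while $\sigma_4$ is bounded below. Theorem~\ref{t:log} thus removes a
factor $N$ from the required cue strength, and replaces the time scale
$N/g_{\min}$ by $(\ln N)/g_{\min}$. The statements differ in kind:
\cite{WND} covers every point of a smaller cube, whereas ours is
probabilistic and uses the regularity in Assumption~\ref{a:Q}.
\end{remark}

\begin{remark}
If $l>0$ and some node $i$ has a neighbor, no cue strength synchronizes
all of $(-\pi,\pi)^N$. To see this, lift the flow to $\mathbb{R}^N$,
where the points of $2\pi\mathbb{Z}^N$ have disjoint open basins. If the
whole cube synchronized, it would lie in the basin of $0$ by
connectedness, and its translate by $2\pi e_i$ would lie in the basin of
$2\pi e_i$. But the trajectory through $\xi_i=\pi$, $\xi_j=-\pi/2$
$(j\ne i)$ has $\dot\xi_i>0$ there, so it passes from the first cube to
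the second.
\end{remark}

\section{Synchronization Rate of Pulse-Coupled Oscillators}
For a nonempty set $A$ of nodes, the state with $\xi_j=\pi$ on $A$ and
$\xi_j=0$ elsewhere is an equilibrium of \eqref{e:model}. Its Jacobian
$\mathcal J_A$ in the $\xi$ coordinates is symmetric, with
\begin{equation}\label{e:form}
x^T\mathcal J_Ax=\lambda_\pi\sum_{j\in A}g_jx_j^2
-\lambda_0\sum_{j\notin A}g_jx_j^2
+l|Q_l'(\pi)|\sum_{\text{cut}}(x_j-x_k)^2
-lQ_l'(0)\sum_{\text{uncut}}(x_j-x_k)^2 .
\end{equation}
Here an edge $\{j,k\}$ is cut if exactly one of its ends is in $A$, and
we used $Q_l'(\pi)\le0$. Note also that $Q_l'(0)\ge0$. Let $\Lambda(A)$
be the sum of the positive eigenvalues of $\mathcal J_A$. Define the
rates $\beta_i$ and the time $t^*$ by
\begin{equation}\label{e:beta}
\beta_i=\min_{A\ni i}\Lambda(A),\qquad\sum_{i=1}^Ne^{-\beta_it^*}=1 .
\end{equation}
From now on, constants may also depend on $l,d,g_{\min},g_{\max}$. They
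do not depend on $N$, on $L$, or otherwise on the network.

\begin{theorem}\label{t:exact}
Let Assumptions~\ref{a:graph}--\ref{a:init} hold, with
$Q_g,Q_l,b,w,\mu,l,d,g_{\min},g_{\max}$ fixed. For every $\eta>0$ there
is a constant $C_\eta$ such that, for every network, node $i$ and
$t\ge0$,
\begin{equation}\label{e:up}
\PP(\tau_i>t_0+t)\le C_\eta e^{-(\beta_i-\eta)t}.
\end{equation}
If the initial phases are independent and uniform, then $t_0=0$,
\begin{equation}\label{e:low}
\PP(\tau_i>t)\ge C_\eta^{-1}e^{-(\beta_i+\eta)t},
\end{equation}
and for each fixed $\delta\in(0,b]$, along every sequence of such
networks with $N\to\infty$,
\begin{equation}\label{e:cutoff}
t_\delta/t^*\to1\quad\text{in probability.}
\end{equation}
\end{theorem}

We first collect some facts about $\Lambda$. The Jacobian $J_A$ of
\eqref{e:y} at the same equilibrium is conjugate to $\mathcal J_A$ by a
diagonal matrix with entries $w(0)$ and $w(\pi)$. By \eqref{e:col} and
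Gershgorin's theorem, there are exactly $|A|$ positive eigenvalues, all
in $[(1-\mu)\underline\beta,\bar\beta]$, where
\[
\underline\beta=\lambda_\pi g_{\min},\qquad
\bar\beta=2\lambda_\pi g_{\max}.
\]
The other eigenvalues are negative. Taking $x=\mathbf 1_A$ in
\eqref{e:form} shows that the largest is at least $\underline\beta$.
Hence
\begin{equation}\label{e:range}
(1-\mu)\underline\beta|A|\le\Lambda(A)\le\bar\beta|A|,\qquad
\underline\beta\le\beta_i\le\bar\beta .
\end{equation}

Let $B_m(A)$ be the set of nodes within graph distance $m$ of $A$. The
next lemma shows that a small isolated group in $S(t)$ stays intact for
a further time $s$ with probability of order $e^{-\Lambda(A)s}$.

\begin{lemma}\label{l:window}
For every integer $K\ge1$ there is $C_K$, and for every $K$ and $s\ge1$
there is an integer $R\ge1$, with the following property. For each $A$
with $1\le|A|\le K$ there are open sets
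$X^-\subseteq X^+\subseteq(-r,r)^A$, with volumes between
$C_K^{-1}e^{-\Lambda(A)s}$ and $C_Ke^{-\Lambda(A)s}$, such that every
solution with
\begin{equation}\label{e:iso}
S(u)\cap B_R(A)=A\quad\text{for all }u\in[t-R,t]
\end{equation}
satisfies
\[
y_A(t)\in X^-\ \Longrightarrow\ A\subseteq S(t+s)\ \Longrightarrow\
y_A(t)\in X^+ .
\]
\end{lemma}
\begin{IEEEproof}
In this proof constants may depend on $K$, but not on $s$, $R$, $m$ or
$u$. The symbol $\asymp$ means equality up to such a constant factor.

\emph{Step 1: the determinant at the equilibrium.} Let $O$ be an
orthogonal matrix whose columns are eigenvectors of $\mathcal J_A$, with
eigenvalues $\ell_k$. By the Cauchy--Binet formula,
\[
\det(e^{uJ_A})_{AA}=\det(e^{u\mathcal J_A})_{AA}
=\sum_{|F|=|A|}(\det O_{A,F})^2\exp\Big(u\sum_{k\in F}\ell_k\Big).
\]
The coefficients sum to $1$. The largest exponent is $u\Lambda(A)$, and
it belongs to the index set $F_+$ of the positive eigenvalues.

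Let $x$ lie in the unstable subspace of $J_A$. Apply Lemma~\ref{l:bvp}
on $[0,u]$ to $v(u')=e^{(u'-u)J_A}x$, with $\gamma=0$, $s_j=u$ on $A$
and $s_j=0$ elsewhere. Letting $u\to\infty$ gives
$\|x\|_1\le C_0\|x_A\|_1$. So the singular values of $O_{A,F_+}$ are
bounded below by a positive constant, and
$\det(e^{uJ_A})_{AA}\asymp e^{u\Lambda(A)}$ for all $u\ge0$.

\emph{Step 2: the sets $X^\pm$.} Call a solution a \emph{reference
solution} if $S(0)=A$ and $\xi_j(0)=0$ for $j\notin A$. Let $Z_u$ be the
set of values $y_A(0)$ whose reference solution has $S(u)=A$. By
Lemma~\ref{l:rec}(a), the map $\Psi_u:y_A(0)\mapsto y_A(u)$ is a
bijection of $Z_u$ onto $(-r,r)^A$. Its Jacobian determinant is
$\det\Phi(u)_{AA}=\det M[J]$. These solutions are all matched with the
equilibrium at horizon $u$. By Lemma~\ref{l:rec}(b) and Step 1, the
determinant has modulus $\asymp e^{u\Lambda(A)}$. Thus $Z_u$ has volume
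$\asymp e^{-u\Lambda(A)}$, and
\[
X^-=\Psi_R(Z_{R+s+1}),\qquad X^+=\Psi_R(Z_{R+s-1})
\]
have the stated volumes for every choice of $R$.

Now take a solution satisfying \eqref{e:iso}, and shift time so that
$t=R$. Let $\hat\xi$ be the reference solution with $S(R)=A$ and
$\hat y_A(R)=y_A(R)$. It also satisfies \eqref{e:iso}. We show that for
large $R$ the two solutions stay close on $A$. Write $B_m=B_m(A)$ and
let $1\le m<R$.

\emph{Step 3: both solutions are small on a shell around $A$.} During
$[0,R]$ the nodes of $\Omega=B_R\setminus A$ lie in $I_0$. Factoring the
cue terms and the edges inside $\Omega$ as before gives
\[
\dot\xi_\Omega=-H(u)\xi_\Omega+h^{\rm in}+h^{\rm out},
\]
with $H$ symmetric and satisfying \eqref{e:H}. The term $h^{\rm in}$
comes from edges to $A$. It is supported on $B_1$ and has
$\|h^{\rm in}\|_1\le C$. The term $h^{\rm out}$ comes from edges leaving
$B_R$. It is supported at distance $R$ from $A$ and has
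$\|h^{\rm out}\|_\infty\le C$.

Choose $\theta>0$ with $(e^\theta-1)ld\|Q_l'\|_\infty\le\nu/2$, and let
$n_j$ be the distance from $j$ to $A$. By \eqref{e:H} and symmetry, the
equation $\dot x=-Hx$ contracts each of the norms
\[
\sum_je^{\theta n_j}|x_j|,\qquad\max_je^{\theta(R-n_j)}|x_j|,\qquad
\max_j|x_j|
\]
at rate $\nu/2$. Use these norms for the contributions of $h^{\rm in}$,
$h^{\rm out}$ and the initial state, respectively. On the shell
$\Sigma=B_{m+1}\setminus B_m$, for $u\in[R/2,R]$, we obtain
\begin{equation}\label{e:shell}
\sum_{j\in\Sigma}|\xi_j(u)|\le Ce^{-\theta m}
+C|B_{m+1}|\big(e^{-\theta(R-m)}+e^{-\nu R/4}\big).
\end{equation}
The same bound holds for $\hat\xi$.

\emph{Step 4: the solutions are close inside the shell.} On $[R/2,R]$,
the restriction $v$ of $y-\hat y$ to $B_m$ solves $\dot v=\bar Jv+h$.
The averaged Jacobian $\bar J$ is admissible, with $s_j=R$ on $A$ and
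$s_j=R/2$ elsewhere, and
$\|h\|_1\le C\sum_{j\in\Sigma}(|\xi_j|+|\hat\xi_j|)$. Since $v_A(R)=0$,
Lemma~\ref{l:bvp} with $\gamma=-\alpha$ gives
\[
\|v(R)\|_1\le C|B_m|e^{-\alpha R/2}+C\sup_{[R/2,R]}\|h\|_1 .
\]
Let $\Delta_m(u)$ be the largest circular distance between $\xi_j(u)$
and $\hat\xi_j(u)$ over $j\in B_m$. From \eqref{e:shell} and
$|B_{m+1}|\le K(d+1)^{m+1}$ we get
\[
\Delta_m(R)\le Ce^{-\theta m}+o(1)\qquad(R\to\infty,\ m\text{ fixed}),
\]
uniformly over networks, sets $A$ and solutions.

\emph{Step 5: the solutions remain close on $A$.} The Lipschitz property
of \eqref{e:model} gives
$\Delta_k(u)\le\Delta_k(R)+C\int_R^u\Delta_{k+1}$ for $u\ge R$. Iterate
this $m$ times and use $\Delta_m\le\pi$. For $u\in[R,R+s+1]$,
\[
\Delta_0(u)\le\Delta_m(R)e^{C(s+1)}+\pi\frac{(C(s+1))^m}{m!}.
\]
By \eqref{e:cross}, there is a constant $\epsilon_0>0$ such that a node
in $I_0$ has $|\xi_j|\le b-\epsilon_0$ one time unit later. Choose $m$,
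and then $R$, so that $\Delta_0\le\epsilon_0$ on $[R,R+s+1]$. If a node
of $A$ is in $I_0$ at a time $u\in[R,R+s]$ in one of the two solutions,
it is then in $I_0$ at time $u+1$ in the other. Taking $u=R+s$ gives the
first implication, and taking $u=R+s-1$ gives the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:exact}]
Fix $0<\eta<\underline\beta$ and put $\epsilon=\eta/\bar\beta$. Choose
$K$ with $\hat\alpha\epsilon K\ge\bar\beta$ and
$(1-\mu)\underline\beta K\ge\bar\beta$. Then choose $s\ge1$ with
$C_KD^K\le e^{\eta s}$, and take $R$ from Lemma~\ref{l:window}.
Constants may now depend on $\eta$. Let
\[
\beta_i'=\min\{\Lambda(A):\ i\in A\subseteq B_{KR}(\{i\}),\ |A|\le K\},
\]
so that $\beta_i\le\beta_i'\le\bar\beta$. Let $\mathcal F_u$ be
generated by $S(u')$, $u'\le u$. On the event $A\subseteq S(u)$, this
history is determined by the records at horizon $u$ of the nodes outside
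$A$. Hence Lemma~\ref{l:rec}(c) remains valid after conditioning on
$\mathcal F_u$.

\emph{Upper bound.} Link two nodes of $S(u)$ if their graph distance is
at most $R$. Let $A(u)$ be the component of $i$, taken to be empty if
$i\notin S(u)$. This set decreases with $u$, and
$S(u)\cap B_R(A(u))=A(u)$.

If $|A(t_0+\epsilon t)|>K$, then $S(t_0+\epsilon t)$ contains one of the
boundedly many $K$-element subsets of $B_{KR}(\{i\})$. By
\eqref{e:joint}, this has probability at most $Ce^{-\bar\beta t}$.

For the remaining case, put $u_n=t_0+\epsilon t+R+ns$ and
$n_1=\lfloor((1-\epsilon)t-R)/s\rfloor$. For $0\le n<n_1$, let $G_n$ be
the event that $A(u)$ is constant on $[u_n-R,u_{n+1}]$ and has between
$1$ and $K$ elements there. Then $G_n\in\mathcal F_{u_{n+1}}$, and
Lemmas~\ref{l:rec}(c) and~\ref{l:window} give
\[
\PP(G_n\mid\mathcal F_{u_n})\le e^{-(\beta_i'-\eta)s}.
\]
Suppose that $\tau_i>t_0+t$ and $|A(t_0+\epsilon t)|\le K$. Then $A(u)$
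changes at most $K$ times after $t_0+\epsilon t$, so at most
$n_0=\lceil K(R/s+2)\rceil$ of the events $G_n$ fail. For $n_1>n_0$, a
union bound over the exceptional indices and successive conditioning
bound the probability of this by
\[
n_1^{n_0}e^{-(\beta_i'-\eta)s(n_1-n_0)}.
\]
Since $(\beta_i'-\eta)(1-\epsilon)\ge\beta_i'-2\eta$, we conclude that
\begin{equation}\label{e:up2}
\PP(\tau_i>t_0+t)\le Ce^{-(\beta_i'-3\eta)t}.
\end{equation}
The bounded range of $t$ with $n_1\le n_0$ is absorbed in $C$. As $\eta$
is arbitrary, this proves \eqref{e:up}.

\emph{Lower bound.} Let the initial phases be uniform. Take nonempty
sets $A_1,\dots,A_n$ of size at most $K$ whose neighborhoods $B_R(A_k)$
are disjoint. Call $k$ \emph{alive} at time $u$ if
$S(0)\cap B_R(A_k)=A_k\subseteq S(u)$. At time $0$ these events are
independent, each with probability at least a positive constant.

Divide $[0,R]$ into a bounded number of steps, so short that a node of
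$I_\pi$ with $|y_j|<r/2$ cannot reach $I_0$ in one step. After time $R$
use steps of length $s$. An index $k$ that is alive at the start $u$ of
a step stays alive through it if $y_{A_k}(u)$ lies in a fixed set. For a
short step this set is $(-r/2,r/2)^{A_k}$. For a long step it is the set
$X^-$ of Lemma~\ref{l:window}, since \eqref{e:iso} holds. Given all
records outside $A_k$, this event has probability at least $q_k$, where
$q_k$ is a positive constant for a short step and
$q_k=e^{-(\Lambda(A_k)+\eta)s}$ for a long one.

Those records determine the corresponding events for the other indices.
Treating one index at a time, we get for a step $[u,u']$ and any
$z_k\in[0,1]$
\[
\mathbb E\Big[\prod_{k\text{ alive at }u'}(1-z_k)\,\Big|\,\mathcal F_u\Big]
\le\prod_{k\text{ alive at }u}(1-q_kz_k).
\]
Start with $z_k=1$ at the first step endpoint after $t$, and iterate
back to time $0$. This gives
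\begin{equation}\label{e:many}
\PP\big(A_k\not\subseteq S(t)\text{ for all }k\big)
\le\prod_k\big(1-C^{-1}e^{-(\Lambda(A_k)+\eta)t}\big).
\end{equation}
By \eqref{e:range}, a set attaining the minimum in \eqref{e:beta} has at
most $K$ elements. Applying \eqref{e:many} to this one set proves
\eqref{e:low}.

\emph{Synchronization time.} Comparing \eqref{e:low} with \eqref{e:up2}
as $t\to\infty$ shows that $\beta_i'\le\beta_i+4\eta$. Since degrees are
at most $d$, the nodes can be colored with a bounded number of colors so
that distinct nodes of one color are more than $2(K+1)R$ apart. Choose
the color that contributes most to $\sum_ie^{-\beta_it}$, and apply
\eqref{e:many} to sets attaining $\beta_i'$ for the nodes of that color.
Together with \eqref{e:up2}, this gives
\[
\PP(\tau\le t)\le\exp\Big(-C^{-1}\sum_ie^{-(\beta_i+5\eta)t}\Big),\qquad
\PP(\tau>t)\le C\sum_ie^{-(\beta_i-3\eta)t}.
\]
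Given $\zeta\in(0,1)$, take $\eta=\zeta\underline\beta/7$. By
\eqref{e:beta} and \eqref{e:range},
\[
\PP(\tau\le(1-\zeta)t^*)\le\exp\big(-C^{-1}e^{2\eta t^*}\big),\qquad
\PP(\tau>(1+\zeta)t^*)\le Ce^{-\eta t^*}.
\]
Both bounds tend to zero, because $t^*\ge(\ln N)/\bar\beta$. Now
\eqref{e:cutoff} follows from \eqref{e:final}.
\end{IEEEproof}

\section{Design of Phase Response Functions}
By Theorem~\ref{t:exact}, the leading-order time depends on the response
functions only through their slopes at $0$ and $\pi$. The design in
\cite{WND} decreases $\varepsilon$ in
\begin{equation}\label{e:tanh}
Q(x)=\frac{\tanh(x/\varepsilon)}{\tanh(\pi/\varepsilon)}-\frac x\pi,
\qquad|x|\le\pi,
\end{equation}
which makes the slope at $0$ large. We compare it with the triangular
response of unit amplitude,
\begin{equation}\label{e:tent}
Q(x)=\frac xb\ \text{ on }I_0,\qquad
Q(x)=\frac{\pi-x}{\pi-b}\ \text{ on }I_\pi .
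\end{equation}

\begin{theorem}\label{t:design}
Let Assumptions~\ref{a:graph} and~\ref{a:Q} hold.
\begin{itemize}
\item[(a)] Each $\beta_i$ is nondecreasing in $|Q_g'(\pi)|$ and
$|Q_l'(\pi)|$, and nonincreasing in $Q_g'(0)$ and $Q_l'(0)$. Under
Assumption~\ref{a:cue},
\[
\lambda_\pi g_{\min}\le\beta_i\le\lambda_\pi g_i+(d+1)l|Q_l'(\pi)|.
\]
\item[(b)] Let all $g_i=g$ and let $Q_l$ have the form \eqref{e:tanh}.
Let $Q_g$ have the form \eqref{e:tanh} or \eqref{e:tent}, with its
maximum at $b$, and suppose that
$g\|Q_g\|_\infty>6\pi ld\|Q_l'\|_\infty$. Then Assumption~\ref{a:cue}
holds for a suitable weight, and
\[
t^*\ge\frac{\pi\ln N}{g+(d+1)l}\ \text{ if $Q_g$ is \eqref{e:tanh}},
\qquad
t^*\le\frac{(\pi-b)\ln N}{g}\ \text{ if $Q_g$ is \eqref{e:tent}}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) The form \eqref{e:form} is monotone in each slope, in the stated
direction. By the min--max principle so is each eigenvalue, and hence so
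are $\Lambda(A)$ and $\beta_i$. The lower bound is \eqref{e:range}. For
the upper bound take $A=\{i\}$, which has one positive eigenvalue, and
drop the negative terms of \eqref{e:form}. The cut edges form a star,
whose largest Laplacian eigenvalue is at most $d+1$.

(b) Both responses are concave on $[0,\pi]$, so Lemma~\ref{l:kappa}(b)
gives Assumption~\ref{a:cue}. For \eqref{e:tanh},
\[
|Q'(\pi)|=\frac1\pi-\frac{2}{\varepsilon\sinh(2\pi/\varepsilon)}<\frac1\pi,
\]
while \eqref{e:tent} has $|Q'(\pi)|=1/(\pi-b)$. It remains to combine
(a) with $\ln N/\max_i\beta_i\le t^*\le\ln N/\min_i\beta_i$.
\end{IEEEproof}

\begin{remark}
At fixed coupling strengths, the gain from decreasing $\varepsilon$ in
\eqref{e:tanh} therefore saturates. Moving $b$ toward $\pi$ in
\eqref{e:tent} makes the coefficient of $\ln N$ arbitrarily small. The
delay of a single oscillator near the unstable phase is known as hangup
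in phase-locked loops \cite{Ga}, and responses that jump at $\pi$ were
advocated for PCOs in \cite{WDopt}. Theorem~\ref{t:design} quantifies
this effect in a coupled network. For a physical PCO, $g/(\pi-b)$ should
remain small so that averaging is justified.
\end{remark}

\section{Examples}
Both examples use $Q_g=Q_l=\sin$, $b=\pi/2$, $g_i=g$ and uniform initial
phases.

First let the network consist of $N/2$ disjoint pairs, with $g>2l$. The
function $\Lambda$ is additive over the pairs. A pair with one node at
$\pi$ has eigenvalues $l\pm\sqrt{g^2+l^2}$, and a pair with both nodes
at $\pi$ has eigenvalues $g$ and $g-2l$. Theorem~\ref{t:exact} gives
\[
\frac{t_\delta}{\ln N}\to\frac1\beta\ \text{ in probability},\qquad
\beta=\min\big\{l+\sqrt{g^2+l^2},\ 2g-2l\big\}.
\]
The rate rises from $g$ at $l=0$ to $(1+\sqrt3)g/2$ at
$l=(3-\sqrt3)g/4$, and falls back to $g$ as $l\to g/2$. So sets with
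more than one node are needed in \eqref{e:beta}, and the lower bound in
Theorem~\ref{t:design}(a) is sharp. This is also an exact instance of
the observation in \cite{WND} that a stronger local cue can either help
or hinder.

Next take a single pair with $0<g<2l$, and let
$\vartheta=\arccos(g/2l)$. The equilibria $(\pi,\pi)$ and
$(\pi+\vartheta,\pi-\vartheta)$ both lie in the interior of $I_\pi^2$.
The divergence of \eqref{e:model} equals $2g-2l$ at the first and $2l$
at the second. The ratio of the densities at these points is
$e^{(4l-2g)t}$, which is unbounded. Thus the constant $\kappa=2$ is
optimal for Lemma~\ref{l:rec}(c). We do not claim that it is necessary
for logarithmic synchronization time.

\section{Conclusions}
For the averaged model of identical PCOs with a dominant global cue at
every node, the synchronization time from random or slightly jittered
phases is at most logarithmic in the network size, with high
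probability. The required cue strength depends on the maximal degree but
not on the size. For uniform phases and bounded degrees and strengths,
the time is given to leading order by the escape rates from the
equilibria in $\{0,\pi\}^N$, and the design parameters that shorten it
are the slopes at $\pi$. Weaker cues, cues heard by only some nodes, and
the unaveraged pulse dynamics are not covered by these results.

\end{document}
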